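# Rethinking Matched Rollout Budgets: The Exact Worst-Case Accuracy of SFT on RL-Tuned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou et al. report that Supervised Fine-Tuning (SFT) on rollouts of a model tuned by Reinforcement Learning (RL) generalizes as well as RL once both use the same number of rollouts. This paper determines how much of that finding holds for every model and every binary verifier. We allow any student, with unlimited computation, and assume that solution methods occur with prompt-independent frequencies. First, we prove a guarantee for a student that knows the RL procedure and receives rollouts on fresh prompts. It does not depend on the size of the model or the complexity of the verifier. Second, we show that plain GRPO on a log-linear policy makes this guarantee asymptotically tight. Suppose GRPO reaches nearly perfect accuracy with $n$ rollouts in groups of $G$, and SFT receives $R$ rollouts on each of $P$ fresh prompts. For large budgets, the best worst-case accuracy on a set of methods of total frequency $\tau$ is

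$$2^{-\frac{(1-2^{1-G})\,n}{(1-(1-\tau)^R)\,P}}.$$

For $G=8$, matched budgets therefore guarantee at most $50.3\%$ accuracy, and less than $0.5\%$ if SFT has only as many prompts as RL. Finally, we extend the law to arbitrary shifts of method frequencies and, in domain, to imperfect RL-tuned models with unlabeled rollouts.

## 1 Introduction

RL with verifiable rewards is often credited with better generalization than SFT [2]. Hou et al. [1] argue that this comparison gives SFT too little data. In their experiments, SFT on rollouts of the RL-tuned model catches up with RL when the rollout counts agree, and overtakes it when some data from a stronger model are mixed in. They attribute the benefit of scale to the coverage of rare solution methods.

However, it is not clear why one SFT rollout should be worth one RL rollout. The analysis in [1] uses population gradients, so no sample size appears in it. General bounds for learning from demonstrations [4, 5, 6] need a small class of policies or verifiers. They are also tight only up to constants, and at matched budgets the constant decides the outcome. This leaves two questions:

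1. *Does the number of RL rollouts alone control how much SFT data is needed?*
2. *What is the best accuracy that a given SFT budget can guarantee, in and out of domain?*

For the first question, we show that it does, provided the SFT prompts are fresh and the student knows the RL procedure (Theorem 3.1). The student reruns RL with coin flips in place of rewards and reweights the resulting models by their SFT loss. For GRPO without KL or entropy terms, it has to recover at most $1-2^{1-G}$ bits per RL rollout.

For the second question, we construct examples that meet this guarantee in the limit of large budgets (Theorems 3.2 and 3.3). They use unmodified GRPO on a log-linear policy with $O(n)$ parameters and bounded features. When the RL-tuned model is nearly perfect, the limit also applies to the protocol of [1]. SFT may reuse the RL prompts, see the RL success counts, and mix in correct data from a second model supplied by the construction.

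We then identify the role of tail methods (Proposition 3.4). In the worst case, more rollouts per prompt do nothing in domain. Under a shift of method frequencies, they substitute for prompts until the tested methods are covered.

In summary, an SFT budget proportional to the RL budget retains a constant fraction of the accuracy of a nearly perfect RL-tuned model, and we compute that fraction. It is always below one. The parity observed in [1] must therefore rely on properties of the models and tasks beyond rollout counts and method coverage.

## 2 Preliminaries

**Tasks and methods.** Prompts $x$ follow a distribution $\mathcal D$ on a finite set. A rollout $y=(k,z)$ consists of a method $k\in[K]$ and a solution $z$ from a finite set. A verifier is any function $r(x,k,z)\in\{0,1\}$. For a model $\pi$, let $\pi(z\mid x,k)$ be its distribution over solutions once the method is fixed, and put

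$$\mathrm{Acc}_k(\pi)=\mathbb E_{x\sim\mathcal D,\ z\sim\pi(\cdot\mid x,k)}\,r(x,k,z),\qquad \mathrm{Eval}_\rho(\pi)=\sum_{k}\rho_k\,\mathrm{Acc}_k(\pi).$$

Following [1], the SFT data use the methods with frequencies $p=(p_k)$, and distribution shift is modeled by test frequencies $\rho$. We take every $p_k>0$ and call $\rho=p$ the *in-domain* case.

**RL with verifiable rewards.** An *RL procedure* is any randomized algorithm that makes $n$ adaptive verifier calls and outputs a model $\pi_{\rm RL}$. We regard it as defined on every sequence of rewards.

Our main example is Group Relative Policy Optimization (GRPO) [3]. In each of $T$ steps it draws a prompt $x$ and $G\ge2$ independent rollouts, so $n=GT$. It then updates

$$\theta\leftarrow\theta+\frac{\eta}{G}\sum_{i=1}^G A_i\nabla_\theta\ln\pi_\theta(y_i\mid x),\qquad A_i=\frac{r_i-\mathrm{mean}(r_{1:G})}{\mathrm{std}(r_{1:G})}.\tag{1}$$

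A group is *mixed* if its rewards are not all equal. Otherwise every $A_i$ is zero.

More generally, a procedure is *group-relative* if each step chooses a prompt and a sampling distribution and receives $G$ independent draws. It observes the draws and their rewards if the group is mixed, and only a symbol $\bot$ otherwise. This covers the GRPO objective without KL or entropy terms, which is the configuration of [1], for any architecture, optimizer, batch size and clipping rule. Throughout, $\chi=1-2^{1-G}$.

**SFT.** The dataset has $P$ prompts and $R$ generated rollouts per prompt.

**Assumption 2.1 (RL-Tuned Dataset).** The prompts $x_1,\dots,x_P\sim\mathcal D$ and the methods $k_{j,1},\dots,k_{j,R}\sim p$ are independent of each other and of the RL run. Given these and $\pi_{\rm RL}$, the solutions $z_{j,i}\sim\pi_{\rm RL}(\cdot\mid x_j,k_{j,i})$ are independent.

For in-domain statements one may take $K=1$, which removes the assumption on methods. The cross-entropy loss on the first $t$ prompts is

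$$\mathcal L_t(\pi)=-\sum_{j\le t}\sum_{i\le R}\ln\pi(z_{j,i}\mid x_j,k_{j,i}).$$

A *student* is any randomized map from the dataset to a model $\pi_{\rm SFT}$. It knows $\mathcal D$ and the RL procedure, including the base model. It does not know the verifier or the random choices made during RL. We write

$$v_k=\mathbb E\,\mathrm{Acc}_k(\pi_{\rm RL}),\qquad u_k=\mathbb E\,\mathrm{Acc}_k(\pi_{\rm SFT}).$$

Binary entropy and binary relative entropy, in nats, are denoted by $h$ and $\mathrm{kl}$. Appendix A discusses related works.

## 3 Main Results

The results are expressed through one function. For $k_1,\dots,k_R$ drawn independently from $p$, define

$$U(b)=\min\Big\{\sum_k\rho_ke^{-\ell_k}\ :\ \ell\in[0,\infty)^K,\ \ \mathbb E\max_{i\le R}\ell_{k_i}\le b\Big\}.\tag{2}$$

As the value of a convex program, $U$ is convex and nonincreasing. In particular, it is continuous for $b>0$.

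### 3.1 Reward Bits Bound What SFT Must Learn

Let $\Pi_0$ be the law of the model that the RL procedure outputs when every reward is an independent fair coin. The *coin-flip student* picks $t$ uniformly from $\{0,\dots,P\}$ and samples $\pi_{\rm SFT}$ from the distribution proportional to $e^{-\mathcal L_t(\pi)}\,\Pi_0(d\pi)$.

**Theorem 3.1 (Guarantee for SFT).** Let $B=n\ln2$ for an arbitrary RL procedure, and $B=\chi n\ln 2$ for a group-relative one. Under Assumption 2.1, for every verifier, the coin-flip student satisfies

$$\mathbb E\max_{i\le R}\ \mathrm{kl}(v_{k_i}\,\|\,u_{k_i})\le \frac{B}{P+1}.\tag{3}$$

In particular, if $v_k\ge1-\delta\ge1/2$ for all $k$, then for every $\rho$,

$$\mathbb E\,\mathrm{Eval}_\rho(\pi_{\rm SFT})\ge U\Big(\frac{B/P+h(\delta)}{1-\delta}\Big).\tag{4}$$

If the expected number of correct RL rollouts is at most $\alpha n$, with $0<\alpha\le1/2$, the same holds with $B=nh(\alpha)$ for the student that uses coins of bias $\alpha$.

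Since $nh(\alpha)\le\alpha n\ln(e/\alpha)$, the last statement relates two matching criteria of [1]. The number of correct rollouts controls the sufficient SFT budget, and the total number enters only through a logarithm.

> **Observation 1:** On fresh prompts, the data needed to recover the accuracy of an RL-tuned model are bounded in terms of the rewards it has seen, however large the model is.

### 3.2 Matched Rollout Budgets Cannot Guarantee Parity with RL

A *log-linear policy* has the form $\pi_\theta(y\mid x)\propto\exp(\psi(x,y)+\langle\theta,\phi(x,y)\rangle)$ and starts from $\theta=0$.

**Theorem 3.2 (Matching Limit for SFT).** Fix $G\ge2$, $R$, $p$, $\rho$ and $\eta,b,\epsilon>0$. For every sufficiently large $T$, put $n=GT$ and $B=\chi n\ln2$. There are a prompt distribution, a finite family of verifiers, and a log-linear policy with $O(n)$ parameters, $O(1)$ possible rollouts and features of norm $O(1)$, such that:

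- (RL succeeds.) For every verifier in the family, the update (1) gives $v_k\ge1-\epsilon$ for all $k$.
- (SFT is limited.) If $P\le B/b$, every student has $\mathbb E\,\mathrm{Eval}_\rho(\pi_{\rm SFT})\le U(b)+\epsilon$ for some verifier in the family.

The second statement remains true under any combination of the following changes:

- The SFT prompts are the first $P\le T$ prompts of the RL run.
- The student sees the reward of every RL rollout and every SFT rollout.
- The student receives any number of rollouts, on the SFT prompts, from a certain second model that is always correct.

The constants in $O(\cdot)$ depend only on the fixed quantities.

Together, Theorems 3.1 and 3.2 show that $U(b)$ is the exact worst-case accuracy on fresh prompts in the limit where $n\to\infty$, $B/P\to b$ and the RL accuracy tends to one. Letting $G$ grow shows that $B=n\ln2$ is likewise optimal for unrestricted RL procedures. In domain, the guarantee is also tight at every other level of RL accuracy.

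**Theorem 3.3 (Imperfect RL-Tuned Models).** Fix also $v\in(0,1)$, and let $u^*<v$ solve $\mathrm{kl}(v\|u^*)=b$. There are examples of the same size as in Theorem 3.2 in which GRPO gives $|v_k-v|\le\epsilon$ for every verifier and every $k$. For $P\le B/b$, every student that sees only the dataset of Assumption 2.1 has $\mathbb E\,\mathrm{Eval}_p(\pi_{\rm SFT})\le u^*+\epsilon$ for some verifier.

The matching guarantee is inequality (5) below. Table 1 evaluates $U$ for the group size used in [1].

| SFT prompts $P$ | Rollouts per prompt $R$ | Matches RL in | In domain | Tail of frequency $0.2$ |
|---|---|---|---|---|
| $n/8$ | 1 | prompts | 0.41% | about $10^{-10}$% |
| $n/8$ | 8 | prompts and rollouts | 0.41% | 0.13% |
| $n$ | 1 | rollouts | 50.3% | 3.2% |
| $14n$ | 1 | neither | 95.2% | 78.2% |
| $14n$ | 8 | neither | 95.2% | 94.3% |

*Table 1: Limiting worst-case accuracy of the best student on fresh prompts, for $G=8$ and a nearly perfect RL-tuned model. The values follow from Proposition 3.4(b).*

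> **Observation 2:** With $G=8$, equal rollout counts guarantee about half of the accuracy of RL, and only if every SFT rollout has its own prompt. Adding correct data from another model need not raise this value.

### 3.3 Extra Rollouts Help Only through Tail Coverage

For a set $S$ of methods, let $\mathrm{cov}(S)=1-(1-p(S))^R$ be the probability that the rollouts of one prompt include a method in $S$. Define

$$\Gamma=\max_{S\ne\emptyset}\frac{\rho(S)}{\mathrm{cov}(S)},\qquad C_\infty=\max_k\frac{\rho_k}{p_k}.$$

**Proposition 3.4 (Role of Coverage).** For $b>0$:

- (a) $e^{-\Gamma b}\le U(b)\le e^{-b}$, and $U(b)=e^{-b}$ if and only if $\Gamma=1$.
- (b) If $\rho$ is $p$ conditioned on a set $S$, then $U(b)=e^{-b/\mathrm{cov}(S)}$. In domain, $\Gamma=1$ and $U(b)=e^{-b}$ for every $R$.
- (c) $1-U(b)\sim\Gamma b$ as $b\to0$, and $\max\{1,C_\infty/R\}\le\Gamma\le1+C_\infty/R$.

Moreover, in the setting of Theorem 3.1 and at any RL accuracy,

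$$\mathrm{kl}\big(\mathbb E\,\mathrm{Eval}_\rho(\pi_{\rm RL})\ \big\|\ \mathbb E\,\mathrm{Eval}_\rho(\pi_{\rm SFT})\big)\le\Gamma B/P.\tag{5}$$

Part (b) gives the formula in the abstract. By part (c), as $B/P\to0$ the worst-case error is within a factor of two of

$$B\Big(\frac1P+\frac{C_\infty}{PR}\Big).$$

> **Observation 3:** The worst-case in-domain error is governed by the number of prompts. When $C_\infty\ge R$, small worst-case errors under shift are governed by the total number of rollouts.

This agrees qualitatively with [1], where one rollout per prompt already matched RL on mathematics but more were needed for other reasoning tasks.

## 4 A Case Study of Log-Linear Policies

We now build the examples behind Theorems 3.2 and 3.3. The verifier hides a secret, and GRPO extracts it at the highest possible rate. The tuned model then answers in a way that reveals as little about the secret as its accuracy allows.

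**Definition 4.1 (Answer Code).** An answer code consists of finite sets $\mathcal W$ of plain answers, $\mathcal C$ of symbols with $|\mathcal C|\ge2$, and $\Xi$ of coins. It specifies accepted sets $\mathcal A_k(c)\subseteq\mathcal W$ and an answer rule $f(c,\xi,k)\in\mathcal W$. Whether $f(c,\xi,k)\in\mathcal A_k(c)$ must not depend on $k$. For independent uniform $c$ and $\xi$, its parameters are

$$\bar v=\Pr\big(f(c,\xi,k)\in\mathcal A_k(c)\big),\qquad \bar u_k=\max_{w}\Pr\big(w\in\mathcal A_k(c)\big),$$

and the mutual information $I$ between $c$ and the observation $o=(k_i,f(c,\xi,k_i))_{i\le R}$, where the $k_i\sim p$ are independent.

**Data model.** Fix an answer code and integers $d$ and $\Lambda$. We first describe one *question*. Its prompts are uniformly random tables $x:\mathbb F_2^d\to\mathcal C$. A *seed* $\omega$ is a function from tables to $\Xi$.

A verifier is specified by a secret $s\in\mathbb F_2^d$, a key $\kappa\in[\Lambda]$, and a function $g$ from tables to $[\Lambda]$. It judges three kinds of solutions:

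- A *plain answer* $w\in\mathcal W$ is correct for method $k$ if $w\in\mathcal A_k(x(s))$.
- A *probe* $q=(\kappa',a,\beta,\omega')$, with $\kappa'\in[\Lambda]$, $a\in\mathbb F_2^d$, $\beta\in\mathbb F_2$ and $\omega'$ a seed, is correct if $\kappa'=\kappa$ and $\langle a,s\rangle=\beta$. Probes also carry a tag, which the verifier ignores.
- A *password* in $[\Lambda]$ is correct if it equals $g(x)$. The second model in Theorem 3.2 always outputs this password.

The intended RL-tuned model answers

$$f_{s,\omega}(x,k)=f\big(x(s),\omega(x),k\big).$$

The full task consists of $L$ equally likely questions. Each has its own triple $(s,\kappa,g)$ and its own block of parameters.

**Training script.** On each question, GRPO will follow four stages. Methods are always drawn from $p$.

1. Sample uniform probes until a group is mixed. Read the key $\kappa$ and a seed $\omega$ from its lexicographically first correct probe.
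2. Sample uniform probes with key $\kappa$ until $J=\lceil(d+\sqrt d)/G\rceil$ further groups are mixed. Each of their probes, correct or not, gives a linear equation for $s$. Let $\hat s$ be the lexicographically first solution.
3. Sample uniformly from the correct probe $(\kappa,0,0,\omega)$ and the wrong probe $(\kappa,0,1,\omega)$ until a group is mixed.
4. Answer $f_{\hat s,\omega}(x,k)$ from then on.

The script keeps a *memory matrix* $m$, initially zero, with rows $0,\dots,J$ and one column per probe. Each mixed group $q_1,\dots,q_G$ of stages 1 and 2 writes $\frac\eta G\sum_iA_ie_{q_i}$ in the first empty row. Positive entries mark correct probes and negative entries mark wrong ones.

Thus $m$ determines the number $j(m)$ of filled rows and the set $\mathcal Q_m$ from which probes are next sampled. When $j(m)=J+1$, it also determines the pair $(\hat s_m,\omega_m)$. Let $\mathcal M$ be the finite set of matrices that the script can produce under some verifier.

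**Model architecture.** The tagged probes are the pairs $(m,q)$ with $m\in\mathcal M$ and $q\in\mathcal Q_m$. The parameter block is $\theta=(\theta^{\rm mem},\theta^{\rm out})$. Here $\theta^{\rm mem}$ has the shape of $m$, and $\theta^{\rm out}$ has one coordinate for each secret–seed pair. For a large constant $\lambda$, the features and offsets are as follows.

| Solution | Feature $\phi$ | Offset $\psi-\ln p_k$ |
|---|---|---|
| $(m,q)$ with $j(m)\le J$ | $(\lambda m+e_{j(m),q},\ 0)$ | $-\lambda\lVert m\rVert^2/2$ |
| $(m,q)$ with $j(m)=J+1$ | $(\lambda m,\ \mathbf 1\{\beta=0\}\,e_{\hat s_m,\omega_m})$ | $-\lambda\lVert m\rVert^2/2$ |
| plain answer $w$ | $\big(0,\ \lambda^2\sum_{s',\omega'}\mathbf 1\{w=f_{s',\omega'}(x,k)\}\,e_{s',\omega'}\big)$ | $-\lambda$ |
| password | $0$ | $-\lambda$ |

The policy does not depend on the verifier.

**Theorem 4.2 (GRPO Learns the Secret, SFT Does Not).** Fix $G,R,p,\eta,\epsilon$, an answer code, and $b>I$. There are constants $\Lambda,d,\lambda$ such that, for all sufficiently large $T$ and a suitable $L=\Theta(T)$:

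- For every verifier, GRPO gives $|v_k-\bar v|\le\epsilon$ for all $k$.
- If $P\le\chi n\ln2/b$, then every student has $u_k\le\bar u_k+\epsilon$ for all $k$, on average over a uniformly random verifier.

If $\bar v=1$, the second statement also holds under the three changes listed in Theorem 3.2.

## 5 Conclusion

For nearly perfect RL-tuned models, fresh prompts and prompt-independent method frequencies, we determined the limiting worst-case accuracy of SFT on RL-tuned data. It depends on the number of reward bits per SFT prompt and on method coverage, and equal rollout counts do not guarantee parity.

The results have three limitations. The optimal student is not computationally efficient. The hard examples are designed for the purpose and have very large constants, so they do not predict the behavior of language models. Our model of distribution shift changes only the frequencies of methods.

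## A Related Works

**Learning from Demonstrations** has error $O(\log|\mathcal F|/P)$ when a correct demonstrator lies in a finite class $\mathcal F$ [4]. Joshi et al. [5] obtain the same rate in terms of the number of possible verifiers. Chakraborty and Ma [6] give lower bounds and extensions to several test-time responses, and Zhao and Zhu [7] treat tabular teachers. These are the closest earlier results.

If the randomness of RL is public, applying [4] to the $2^n$ reachable models already gives in-domain error $O(n/P)$ for a correct teacher. That bound is vacuous at $P=n$. If the randomness is private and the verifier is arbitrary, neither class need be small. Our results cover that case, determine the whole limiting curve with its dependence on $R$ and the shift, and attain it with a teacher actually trained by GRPO.

**The Information in RL Rewards** is commonly bounded by one bit per binary reward [8, 9]. The probability that a GRPO group has zero advantage is also well known; see [10]. Lemma C.1 combines these facts, and Section 4 shows that the resulting rate of $\chi$ bits per rollout is achieved.

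**Transferring RL Gains by SFT** succeeds in the backtracking model of Wei and Kim [11]. Sheng et al. [12] study recovery from the rollouts generated during training. Our limit concerns rollouts of the final model. In our examples, the training rollouts and their rewards would reveal the secret.

**Proof Techniques.** Averaging Bayesian predictors over the sample size is Barron's method; see [13]. Lemma E.1 uses Shannon's random codes and the strong converse [14], and is an instance of the all-or-nothing phenomenon [15]. Abbe and Sandon [16] make gradient descent execute a prescribed algorithm in a designed deep network; here a single softmax suffices. The condition $\Gamma=1$ has the form of Border's inequalities [17].

## B Notations and Outline of Proofs

| Notation | Description |
|---|---|
| $T,\ G,\ n$ | RL steps, group size, and total RL rollouts |
| $P,\ R$ | SFT prompts and rollouts per prompt |
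| $\Pi_r,\ \Pi_0$ | Law of the RL output under verifier $r$ and under coin flips |
| $\bar u_k,\ \bar v,\ I$ | Parameters of an answer code |
| $s,\ \kappa,\ g$ | Hidden variables of the verifier on one question |
| $\omega$ | Seed selected during RL |

**Roadmap.** Appendix C bounds $\mathrm{KL}(\Pi_r\|\Pi_0)$ and proves Theorem 3.1 and Proposition 3.4. Appendix D shows that the script finds the secret and that GRPO follows the script. Appendix E shows that the dataset hides the secret, and deduces Theorems 4.2, 3.2 and 3.3.

## C Proofs of the SFT Guarantee

### C.1 Information in the Rewards

**Lemma C.1.** For each choice of $B$ in Theorem 3.1, $\mathrm{KL}(\Pi_r\|\Pi_0)\le B$.

*Proof.* By data processing, it suffices to compare the transcripts of the two runs.

For an arbitrary procedure, condition on all its internal randomness. Under $r$, the reward string is then deterministic. Under fair coins it has probability $2^{-n}$, which gives $n\ln2$. Under coins of bias $\alpha$, a string with $N_+$ ones has negative log-probability

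$$N_+\ln\frac1\alpha+(n-N_+)\ln\frac1{1-\alpha}.$$

Its expectation is at most $nh(\alpha)$ when $\mathbb EN_+\le\alpha n$ and $\alpha\le1/2$.

For a group-relative procedure, apply the chain rule over steps. Condition on the past, the prompt and the sampling distribution. If one draw is correct with probability $\sigma$, then $\bot$ has probability $\varpi=\sigma^G+(1-\sigma)^G\in[2^{1-G},1]$. Under coins it has probability $2^{1-G}$. Every mixed observation that is possible under $r$ has likelihood ratio $2^G$. The divergence of the step is therefore

$$\varpi\ln(2^{G-1}\varpi)+(1-\varpi)\,G\ln2 .$$

This is convex in $\varpi$, with endpoint values $\chi G\ln2$ and $(G-1)\ln2$. The first is at least the second because $G2^{1-G}\le1$. Summing over the $T$ steps gives $\chi n\ln2$. ∎

### C.2 Proof of Theorem 3.1

Let $O_j$ consist of the $j$-th prompt and its $R$ rollouts, and add one extra block $O_{P+1}$ for the analysis. Let $\mathbb P$ and $\mathbb Q$ be the laws of $O_1,\dots,O_{P+1}$ when the generating model is drawn from $\Pi_r$ and $\Pi_0$, respectively. In both laws, prompts and methods are drawn from $\mathcal D$ and $p$.

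Lemma C.1 and data processing give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le B$. In particular, the student's distribution is almost surely well defined. It is the $\mathbb Q$-posterior of the model given $O_{\le t}$.

Take $t$ uniform on $\{0,\dots,P\}$ and write $O_{t+1}=(x,k_{1:R},z_{1:R})$. The chain rule gives

$$\mathbb E\ \mathrm{KL}\big(\mathbb P(z_{1:R}\mid O_{\le t},x,k_{1:R})\ \big\|\ \mathbb Q(z_{1:R}\mid O_{\le t},x,k_{1:R})\big)\le\frac B{P+1},\tag{6}$$

where the expectation is over $t$ and $\mathbb P$.

Fix $k_{1:R}$, which is independent of $(t,O_{\le t},x)$, and fix $i\le R$. Consider the bit $r(x,k_i,z_i)$ and average its conditional mean over $(t,O_{\le t},x)$. Under the first law in (6), the average is $v_{k_i}$. Under the second, $z_i$ is generated by a model drawn from the student's posterior, so the average is $u_{k_i}$.

Data processing and the joint convexity of $\mathrm{kl}$ show that the left side of (6), conditioned on $k_{1:R}$, is at least $\mathrm{kl}(v_{k_i}\|u_{k_i})$. Maximizing over $i$ and averaging over $k_{1:R}$ proves (3).

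If $v_k\ge1-\delta\ge1/2$, then $\mathrm{kl}(v_k\|u_k)\ge(1-\delta)\ln(1/u_k)-h(\delta)$. Hence $\ell_k=\ln(1/u_k)$ is feasible in (2) with $b=(B/P+h(\delta))/(1-\delta)$. This proves (4). ∎

### C.3 Proof of Proposition 3.4

For $\ell\ge0$, let $S_t=\{k:\ell_k>t\}$. Then

$$\sum_k\rho_k\ell_k=\int_0^\infty\rho(S_t)\,dt\le\Gamma\int_0^\infty\mathrm{cov}(S_t)\,dt=\Gamma\,\mathbb E\max_{i\le R}\ell_{k_i}.\tag{7}$$

Jensen's inequality now gives $U(b)\ge e^{-\Gamma b}$. For every nonempty $S$, the vector $\ell=b\,\mathbf 1_S/\mathrm{cov}(S)$ is feasible, so

$$U(b)\le1-\rho(S)\big(1-e^{-b/\mathrm{cov}(S)}\big).\tag{8}$$

(a) Taking $S=[K]$ in (8) gives $U(b)\le e^{-b}$, with equality if $\Gamma=1$. Otherwise $\rho(S)>\mathrm{cov}(S)$ for some $S$. The vector $\ell=b+t(\mathbf 1_S-\mathrm{cov}(S))$ is feasible for small $t>0$. The derivative of its objective at $t=0$ is $-e^{-b}(\rho(S)-\mathrm{cov}(S))<0$.

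(b) By concavity of $1-(1-t)^R$, the function $t/(1-(1-t)^R)$ is nondecreasing. So every $S'$ that meets $S$ satisfies

$$\frac{\rho(S')}{\mathrm{cov}(S')}\le\frac{p(S'\cap S)}{p(S)\,\mathrm{cov}(S'\cap S)}\le\frac1{\mathrm{cov}(S)}.$$

Thus $\Gamma=1/\mathrm{cov}(S)$, and (8) matches the lower bound.

(c) Use $U(b)\ge e^{-\Gamma b}$, apply (8) to a set attaining $\Gamma$, and let $b\to0$. The bounds on $\Gamma$ follow from $\mathrm{cov}([K])=1$ and

$$\frac{Rp(S)}{1+Rp(S)}\le\mathrm{cov}(S)\le Rp(S).$$

Finally, apply (7) to $\ell_k=\mathrm{kl}(v_k\|u_k)$. Inequality (3) and the convexity of $\mathrm{kl}$ give (5). ∎

## D Proofs of RL

In this appendix and the next, fix $\zeta\in(0,1)$ with $(1+\zeta)^4I<b$, and put

$$T_0=\frac{(1+\zeta)\,d}{G\chi},\qquad P_0=\Big\lfloor\frac{(1+\zeta)^3\,d\ln2}{b}\Big\rfloor .$$

The lemmas concern a single question.

### D.1 The Script Finds the Secret

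Let $E$ be the event that all of the following hold:

- The mixed group of stage 1 has exactly one correct rollout.
- The vectors $a$ in the mixed groups of stage 2 span $\mathbb F_2^d$.
- Stage 3 ends within the first $T_0$ steps.

On $E$ we have $\hat s=s$.

**Lemma D.1.** The probability of $E$ does not depend on the verifier, and $\lim_{\Lambda\to\infty}\liminf_{d\to\infty}\Pr(E)=1$. Suppose the verifier is uniformly random. Conditionally on $E$, the variables $s,\kappa,g,\omega$ are independent and uniform, and they are independent of the prompts and of the rewards of stages 1–3.

*Proof.* Fix any verifier and any prompts. In stage 1, rewards are independent with mean $1/(2\Lambda)$ and are independent of the seed components of the probes. In stages 2 and 3, rewards are fair coins. In stage 2 they are independent of the vectors $a$, because $\beta$ is uniform. Stage changes are determined by the rewards.

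Hence the joint law of these rewards, the stage-1 seed components and the stage-2 vectors is the same for all verifiers and prompts. The event $E$ depends only on the rewards and the vectors. On $E$, the seed $\omega$ is the seed component of a rollout singled out by the rewards. This proves the independence claims.

The first condition of $E$ fails with probability tending to zero as $\Lambda\to\infty$, uniformly in $d$. The second fails with probability at most $2^{d-GJ}\le2^{-\sqrt d}$, by a union bound over nonzero vectors orthogonal to every $a$.

For the third condition, the lengths of stages 1 and 3 are geometric with parameters independent of $d$. Each group of stage 2 is mixed with probability $\chi$. So stage 2 lasts $(1+o(1))\,d/(G\chi)$ steps in probability as $d\to\infty$. ∎

### D.2 Learning Dynamics of GRPO

**Lemma D.2.** Fix $\Lambda$ and $d$, and let $\lambda\to\infty$. GRPO and the script can be coupled so that the following holds on $E$, except with probability $o(1)$. They produce the same rewards for the first $3T_0$ steps. After any number of steps in $[T_0,3T_0]$, we have $\pi_\theta(f_{s,\omega}(x,k)\mid x,k)=1-o(1)$ for all $x$ and $k$.

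*Proof.* For a log-linear policy, $\nabla\ln\pi_\theta(y\mid x)=\phi(x,y)-\mathbb E_{y'\sim\pi_\theta}\phi(x,y')$. Since $\sum_iA_i=0$, the update (1) equals $\frac\eta G\sum_iA_i\phi(x,y_i)$.

Suppose $\theta=(m,0)$ with $m\in\mathcal M$, as is true initially. The logit of method $k$ with tagged probe $(m',q)$ is

$$\ln p_k+\frac\lambda2\|m\|^2-\frac\lambda2\|m-m'\|^2+m_{j(m'),q},$$

where the last term is absent if $j(m')=J+1$. That term is bounded independently of $\lambda$. It is zero when $m'=m$, since row $j(m)$ is empty. Plain answers and passwords have logit $\ln p_k-\lambda$.

So, as $\lambda\to\infty$, the policy converges to the law that draws $k\sim p$, uses tag $m$, and draws $q$ uniformly from $\mathcal Q_m$. This is the law used by the script.

If every rollout in a group has tag $m$, the common feature $\lambda m$ cancels from the update. A group that is not mixed changes nothing. If $j(m)\le J$, a mixed group writes exactly the next row of the script's memory. If $j(m)=J+1$, the correct probes are those with $\beta=0$, so a mixed group moves the parameter to

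$$\big(m,\ \gamma\,e_{\hat s_m,\omega_m}\big),\qquad\gamma=\frac\eta G\sum_{i:\,r_i=1}A_i>0 .$$

Here $\gamma$ takes finitely many values, none depending on $\lambda$.

At this parameter, the plain answer $f_{\hat s_m,\omega_m}(x,k)$ has logit $\ln p_k-\lambda+\gamma\lambda^2$, and every other logit is $O(\lambda)$. The policy therefore converges to stage 4 of the script, with method frequencies $p$.

On $E$ we have $\hat s_m=s$. By Definition 4.1, the correctness of $f_{s,\omega}(x,k)$ does not depend on $k$. No group of stage 4 is then mixed, and the parameter stays fixed.

Only finitely many parameters and prompts occur above, so the convergence is uniform. Couple each rollout with the script's rollout, and take a union bound over at most $3GT_0$ rollouts. ∎

## E Proofs of Theorems 4.2, 3.2 and 3.3

### E.1 The Dataset Hides the Secret

**Lemma E.1.** Let $s,\kappa,g,\omega$ be independent and uniform. Give a student $P_0$ independent prompts, $R$ rollouts of $f_{s,\omega}$ on each, and the values of $g$ on these prompts. As $d\to\infty$, its expected accuracy on method $k$ is at most $\bar u_k+1/\Lambda+o(1)$, uniformly over students.

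*Proof.* The $P_0$ training tables and the test table are distinct except with probability at most $(P_0+1)^22^{-2^d}$. At this cost, we may treat the values of $\omega$ and $g$ on these tables as independent uniform variables.

Let $\Psi(o\mid c)$ be the conditional law of the observation in Definition 4.1, and let $\Psi(o)$ be its marginal. Given $s$ and the tables, the observations $o_j$ are independent with laws $\Psi(\cdot\mid x_j(s))$. Let $\nu$ be the posterior of $s$.

*Step 1: the posterior has no large atom.* The quantity $\mathbb E\max_{s'}\nu(s')$ is the success probability of the best guess $\tilde s$ of $s$. Put

$$Z=\sum_{j\le P_0}\ln\frac{\Psi(o_j\mid x_j(s))}{\Psi(o_j)},\qquad\vartheta=\frac{d\ln2}{1+\zeta/2}.$$

The summands are independent, bounded and have mean $I$. So $\mathbb EZ\le d\ln2/(1+\zeta)$ and $\operatorname{Var}Z=O(d)$. Chebyshev's inequality gives $\Pr(Z>\vartheta)\to0$.

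On $\{Z\le\vartheta\}$, the likelihood is at most $e^\vartheta\prod_j\Psi(o_j)$. Therefore

$$\Pr(\tilde s=s,\ Z\le\vartheta)\le e^\vartheta2^{-d}\ \mathbb E_{x_{1:P_0}}\sum_{o_{1:P_0}}\prod_j\Psi(o_j)\sum_{s'}\mathbf 1\{\tilde s=s'\}=e^\vartheta2^{-d}\to0 .$$

Hence $\mathbb E\max_{s'}\nu(s')\to0$.

*Step 2: no solution beats its base rate.* Given the data and the test table $x$, a plain answer $w$ is correct for method $k$ with probability

$$Y_w=\sum_{s'}\nu(s')\,\mathbf 1\{w\in\mathcal A_k(x(s'))\}.$$

Given the data, the entries $x(s')$ are independent and uniform. So $Y_w$ has conditional mean at most $\bar u_k$ and conditional variance at most $\sum_{s'}\nu(s')^2\le\max_{s'}\nu(s')$. Bounding the largest deviation by the root of the sum of squared deviations gives

$$\mathbb E\max_wY_w\le\bar u_k+\Big(|\mathcal W|\ \mathbb E\max_{s'}\nu(s')\Big)^{1/2}=\bar u_k+o(1).$$

The key $\kappa$ and the test password are independent of the data and of $x$. Any probe or password is therefore correct with conditional probability at most $1/\Lambda$. ∎

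### E.2 Proof of Theorem 4.2

Take $L=\lfloor T/((1+\zeta)T_0)\rfloor$ and fix a question. The numbers of RL steps and SFT prompts that belong to it are binomial. As $T\to\infty$, the first has mean tending to $(1+\zeta)T_0$. The second has mean at most

$$\frac{\chi G\ln2}{b}\cdot\frac TL\ \longrightarrow\ \frac{(1+\zeta)^2d\ln2}{b}.$$

By Chebyshev's inequality, for large $T$ the question receives between $T_0$ and $3T_0$ RL steps and at most $P_0$ SFT prompts, except with probability $O(1/d)$. This also holds if the SFT prompts are reused RL prompts.

Condition on the questions to which all prompts belong. Different questions have independent verifiers and disjoint parameter blocks. Their runs and datasets are thus independent, and data from other questions do not help with the fixed one.

By Lemmas D.1 and D.2, outside an event of small probability, the tuned model on this question is uniformly close to $f_{s,\omega}$ with $\omega$ uniform. For every $s$, the model $f_{s,\omega}$ has expected accuracy $\bar v$ on each method. This gives the first statement.

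For the second statement, the at most $P_0R$ dataset rollouts on this question all agree with $f_{s,\omega}$, except with probability $o(1)$ as $\lambda\to\infty$. Increasing their number of prompts to $P_0$ can only help the student. Conditionally on $E$, Lemma D.1 supplies the hypotheses of Lemma E.1, which bounds the accuracy by $\bar u_k+1/\Lambda+o(1)$.

Choose $\Lambda$, then $d$, then $\lambda$ so that the errors total at most $\epsilon$. None of these choices depends on $T$. Averaging over questions proves both statements.

Now let $\bar v=1$. Reusing the RL prompts changes nothing, because Lemma D.1 makes $(s,\kappa,g,\omega)$ independent of them. The same lemma covers the rewards of stages 1–3. On the coupling event, all rewards of stage 4 and of the dataset equal one. The second model reveals only the values of $g$ already given to the student in Lemma E.1. ∎

The policy has $L=O(n)$ parameter blocks of constant size. Its number of possible rollouts and its feature norms do not depend on $T$. This gives the size claims in Theorems 3.2 and 3.3, so it remains to choose the answer codes.

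### E.3 Proof of Theorem 3.2

Let $\ell^*$ attain (2). For small $t>0$, the vector $(1-t)\ell^*+tb/2$ is positive and satisfies the constraint strictly. We can therefore choose rational numbers $\bar u_k\in(0,1)$ with

$$\mathbb E\max_{i\le R}\ln\frac1{\bar u_{k_i}}<b,\qquad\sum_k\rho_k\bar u_k\le U(b)+\frac\epsilon2 .$$

Relabel the methods so that $1=\bar u_0>\bar u_1\ge\dots\ge\bar u_K$. Choose $N$ so that every $N\bar u_j/\bar u_{j-1}$ is an integer.

A symbol is a tuple $c=(V_1,\dots,V_K)$ of subsets of $[N]$ with $|V_j|=N\bar u_j/\bar u_{j-1}$. Put

$$\mathcal W=\bigcup_{k\le K}[N]^k,\qquad \mathcal A_k(c)=V_1\times\dots\times V_k .$$

The coin $\xi$ lists one uniform rank in each $V_j$ and thereby selects elements $w_j\in V_j$. Set $f(c,\xi,k)=(w_1,\dots,w_k)$.

This code has $\bar v=1$. A fixed word of length $k$ is accepted for method $k$ with probability $\prod_{j\le k}\bar u_j/\bar u_{j-1}=\bar u_k$, and words of other lengths are rejected.

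Given the methods, an observation is equivalent to $(w_1,\dots,w_{k^*})$, where $k^*=\max_ik_i$. This word is uniform on $[N]^{k^*}$. Given $c$, it is uniform on a subset of relative size $\bar u_{k^*}$. Hence

$$I=\mathbb E\ln\frac1{\bar u_{k^*}}=\mathbb E\max_{i\le R}\ln\frac1{\bar u_{k_i}}<b .$$

Apply Theorem 4.2 with $\epsilon/2$ and average over $k\sim\rho$. The student's evaluation, averaged over verifiers, is at most $U(b)+\epsilon$. Some verifier does no better than the average. ∎

### E.4 Proof of Theorem 3.3

By continuity, choose rationals $0<\bar u<\bar v<1$ with $|\bar v-v|\le\epsilon/2$, $\bar u\le u^*+\epsilon/2$ and $\mathrm{kl}(\bar v\|\bar u)<b$. Choose $N$ with $\bar uN$ an integer.

Let $\mathcal W=[N]$, let the symbols be the subsets $c$ of size $\bar uN$, and put $\mathcal A_k(c)=c$. The coin selects one answer $w$, used for every method. It is uniform in $c$ with probability $\bar v$ and uniform outside $c$ otherwise.

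The marginal of $w$ is uniform. Its likelihood ratio is $\bar v/\bar u$ inside $c$ and $(1-\bar v)/(1-\bar u)$ outside. Hence $I=\mathrm{kl}(\bar v\|\bar u)<b$ and $\bar u_k=\bar u$. Theorem 4.2 with $\epsilon/2$ completes the proof. ∎

## F Discussions

### F.1 Ordinary Cross-Entropy Minimization

If the randomness of the RL run is public, the tuned model lies in a known class $\mathcal F$ of at most $2^n$ models, one for each reward string. For a correct teacher, minimizing the SFT loss over $\mathcal F$ gives an empirical version of the constraint in (2). The proof is the standard likelihood-ratio argument [18].

**Proposition F.1.** Suppose Assumption 2.1 holds, $\pi_{\rm RL}$ is always correct, and it lies in a finite class $\mathcal F$ chosen before the dataset is drawn. With probability at least $1-\delta$, every minimizer $\hat\pi$ of $\mathcal L_P$ over $\mathcal F$ satisfies

$$\frac1P\sum_{j\le P}\max_{i\le R}\ln\frac1{\mathrm{Acc}_{k_{j,i}}(\hat\pi)}\le\frac{\ln|\mathcal F|+\ln(1/\delta)}P .$$

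*Proof.* Condition on $\mathcal F$, $\pi_{\rm RL}$ and the methods. Since $\pi_{\rm RL}$ is supported on correct solutions, each $\pi\in\mathcal F$ satisfies

$$\mathbb E\,e^{\mathcal L_P(\pi_{\rm RL})-\mathcal L_P(\pi)}\le\prod_j\mathbb E_x\prod_i\sum_z\pi(z\mid x,k_{j,i})\,r(x,k_{j,i},z)\le\prod_j\min_i\mathrm{Acc}_{k_{j,i}}(\pi).$$

If $\pi$ violates the claimed inequality, the right side is below $\delta/|\mathcal F|$. By Markov's inequality, so is the probability that $\mathcal L_P(\pi)\le\mathcal L_P(\pi_{\rm RL})$. A union bound completes the proof. ∎

### F.2 Fresh and Reused Prompts

The guarantee in Theorem 3.1 needs fresh prompts. An RL procedure could output a model that gives one fixed response on its own training prompts. When the prompts are spread over a large set, this costs almost no accuracy, yet a dataset on those prompts reveals nothing about the verifier. For the reused prompts of [1], we therefore claim only the limit in Theorem 3.2. The worst case there may be lower still.
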